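# Optimal Complexity of Empirical Group Distributionally Robust Optimization without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study empirical Group Distributionally Robust Optimization (GDRO) with $m$ groups of $\bar n$ samples on average. We assume that the losses are Lipschitz and the group risks are convex, so a single loss may be both nonsmooth and nonconvex. We develop an algorithm called RECAP that reaches duality gap $\varepsilon$ with computation complexity
$$\tilde{\mathcal O}\left(m\bar n+m\left(\frac{\bar n}{\varepsilon}\right)^{2/3}+\frac1{\varepsilon^2}\right)$$
in Euclidean, simplex and other regular Bregman setups. In the worst case over these setups, we prove that no randomized algorithm improves on this bound by more than logarithmic factors, for any $m\ge2$, $\bar n$ and small $\varepsilon$. The middle term is smaller than the best published one for nonsmooth losses by a factor of $\bar n^{1/3}$. The upper bound follows from a general tradeoff: $\tilde{\mathcal O}(S)$ exact evaluations of each group risk reduce the cost of stochastic GDRO from $\tilde{\mathcal O}(m/\varepsilon^2)$ samples to $\tilde{\mathcal O}(mS+m/(S\varepsilon)^2+1/\varepsilon^2)$.

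## 1 Introduction

GDRO trains one model to perform well on the worst of $m$ groups (Sagawa et al., 2020). Given a data set, the problem is
$$\min_{w\in\mathcal W}\Big\{f(w):=\max_{i\in[m]}R_i(w)\Big\},\qquad R_i(w):=\frac1{n_i}\sum_{j=1}^{n_i}\ell_{ij}(w),\tag{1}$$
where $\ell_{ij}$ is the loss on sample $j$ of group $i$. We write $N=\sum_in_i=m\bar n$. The saddle-point form of (1) is
$$\min_{w\in\mathcal W}\max_{q\in\Delta_m}\Big\{F(w,q):=\sum_{i=1}^mq_iR_i(w)\Big\}.\tag{2}$$

Yu, Cai, Jiang and Zhang (2024) observed that (2) is a *two-level* finite sum. Their algorithm, ALEG, uses this structure to obtain computation complexity $\tilde{\mathcal O}(m\sqrt{\bar n}/\varepsilon)$. It works in a general Bregman setup, bounds the duality gap, and requires convexity only of the risks $R_i$. It also requires smooth losses, which they regard as essential for a variance-based rate. This leaves two questions. Can the two-level structure be exploited without smoothness? If so, what is the best possible complexity?

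We answer both questions. Smoothness can be dropped at the price of the additive term $1/\varepsilon^2$, which is already necessary for one nonsmooth function. The cost per group is then $\bar n+(\bar n/\varepsilon)^{2/3}$, and a matching lower bound holds.

This cost per group is smaller than that of ALEG when $\varepsilon\ll1/\sqrt{\bar n}$. To see why that needs a new mechanism, suppose we evaluate all risks at $S$ snapshots and center the sampled losses there. With well-placed snapshots, the variance falls by a factor of $S$. Balancing $NS$ against $m/(S\varepsilon^2)$ gives only $m\sqrt{\bar n}/\varepsilon$.

RECAP gains a factor of $S^2$. It adds a term to the primal gradient that keeps the relevant risks close to affine along the trajectory. Old subgradient samples then predict new risk values far more accurately than fresh loss samples do.

The lower bound hides a path in a sequence of trees. Every edge produces noise in the losses, but only edges on the path affect the risks. Their effect is about $1/\sqrt{\bar n}$ times the noise, so leaving each tree takes almost a full pass over the data.

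## 2 Related Work

### 2.1 Group Distributionally Robust Optimization

For bounded losses, Stochastic Mirror Descent (SMD) solves GDRO with $\tilde{\mathcal O}(m/\varepsilon^2)$ samples (Nemirovski et al., 2009; Zhang et al., 2023). Soma et al. (2022) prove a matching lower bound for the population problem. That bound does not apply to (1) once $\varepsilon\ll1/\sqrt{\bar n}$.

### 2.2 Empirical GDRO

Applied to (2), the variance-reduced mirror prox method MPVR of Alacaoglu and Malitsky (2022) costs $\tilde{\mathcal O}(N+m\sqrt N/\varepsilon)$. Yu et al. (2024) save a factor of $\sqrt m$ by drawing one sample from every group. Gharehmohammadlou and Boob (2026) develop variance reduction for the related problem of smooth finite-sum constraints.

For one convex loss per group, Carmon et al. (2021) and Asi et al. (2021) establish the complexity $\tilde\Theta(m\varepsilon^{-2/3}+\varepsilon^{-2})$, using ball acceleration for the upper bound. The closest work to ours is Carmon and Hausler (2022). They obtain $\tilde{\mathcal O}(N\varepsilon^{-2/3}+\varepsilon^{-2})$ for GDRO with convex Lipschitz losses in Euclidean space, and they allow overlapping groups. Later work treats the simplex (Carmon et al., 2023) and the recovery of dual solutions (Carmon et al., 2024).

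### 2.3 Techniques We Build On

We use the group sampling of Yu et al. (2024). As in Carmon and Hausler (2022), we center sampled loss values at an exactly evaluated point. Carmon et al. (2023) predict smooth losses by linear approximations, and Rakhlin and Sridharan (2013) use predictions to reduce regret.

Stored affine minorants appear in SDCA and MISO (Shalev-Shwartz and Zhang, 2013; Mairal, 2015). Our confidence bonuses follow Auer et al. (2002). Our coarse weights are a form of width reduction (Christiano et al., 2011), and our resets resemble Lookahead (Zhang et al., 2019).

The lower bound starts from the chain of Carmon et al. (2021). Peng et al. (2026) hide weak signals densely among components to prove lower bounds for nonconvex finite sums.

### 2.4 Complexity Comparisons

**Table 1.** Complexities for empirical GDRO, without logarithms and problem constants.

| Algorithm | Losses | Complexity |
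|---|---|---|
| SMD | Lipschitz, bounded | $m/\varepsilon^2$ |
| MPVR | smooth | $m\bar n+m\sqrt{m\bar n}/\varepsilon$ |
| ALEG | smooth | $m\bar n+m\sqrt{\bar n}/\varepsilon$ |
| Carmon–Hausler | convex, smooth | $m\bar n/\varepsilon^{2/3}+(m\bar n)^{3/4}/\varepsilon$ |
| Carmon–Hausler | convex, Lipschitz | $m\bar n/\varepsilon^{2/3}+1/\varepsilon^2$ |
| **RECAP** (Corollary 4.2) | Lipschitz | $m\bar n+m(\bar n/\varepsilon)^{2/3}+1/\varepsilon^2$ |
| **Lower bound** (Theorem 5.1) | Lipschitz | $m\bar n+m(\bar n/\varepsilon)^{2/3}+1/\varepsilon^2$ |

Even for smooth losses, our bound is below that of ALEG when $1/(m\sqrt{\bar n})\ll\varepsilon\ll1/\sqrt{\bar n}$. For example, at $m=\bar n=1/\varepsilon$, the exponents of $1/\varepsilon$ for SMD, Carmon–Hausler, ALEG and RECAP are $3$, $8/3$, $5/2$ and $7/3$. At very high accuracy, methods that use smoothness remain faster on smooth losses.

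## 3 Preliminaries

### 3.1 Notations

The domain $\mathcal W$ is a compact convex subset of a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. We write $[x]_+=\max\{x,0\}$. The symbols $\tilde{\mathcal O}$ and $\tilde\Omega$ hide polylogarithmic factors in the problem parameters.

### 3.2 Definitions and Assumptions

**Assumption 3.1** (Domain). There is a distance-generating function $\psi$ that is $1$-strongly convex on $\mathcal W$ and satisfies $\max\psi-\min\psi\le D^2$.

**Assumption 3.2** (Lipschitz losses and convex risks). Every $\ell_{ij}$ is $G$-Lipschitz and every $R_i$ is convex. A query $(i,j,w)$ with $w\in\mathcal W$ returns $\ell_{ij}(w)$ and a vector $g_{ij}(w)$ with $\|g_{ij}(w)\|_*\le G$. The mean $\nabla R_i(w):=\frac1{n_i}\sum_jg_{ij}(w)$ is a subgradient of $R_i$ at $w$.

**Assumption 3.3** (Regular norm). For some $\kappa\ge1$, all independent mean-zero random vectors $\xi_l$ satisfy $\mathbb E\|\sum_l\xi_l\|_*^2\le\kappa\sum_l\mathbb E\|\xi_l\|_*^2$.

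**Remark 3.4.** Yu et al. (2024) do not need Assumption 3.3. It holds with $\kappa=1$ for the Euclidean norm and with $\kappa=\mathcal O(\ln d)$ for the $\ell_1$ norm on $\mathbb R^d$ (Juditsky and Nemirovski, 2008). Summing over blocks shows that it also holds with $\kappa=\mathcal O(\ln d)$ for the norm $(\sum_l\|w^{(l)}\|_1^2)^{1/2}$ on a product of copies of $\mathbb R^d$.

Computation complexity counts queries, scalar and vector operations, and mirror steps. An exact evaluation of $R_i$ costs $n_i$ queries.

### 3.3 Bregman Setups

Let $B(u,w)=\psi(u)-\psi(w)-\langle\nabla\psi(w),u-w\rangle$ and $w_1=\arg\min\psi$. We measure accuracy by
$$\operatorname{gap}(\bar w,\bar q):=f(\bar w)-\min_{w\in\mathcal W}F(w,\bar q)\ \ge\ f(\bar w)-\min f.$$

In the algorithm and its analysis, we rescale so that $G=D=1$. Every point of $\mathcal W$ is then within $\sqrt2$ of $w_1$. After one pass at $w_1$, we delete the groups with $R_i(w_1)<f(w_1)-3$, since they never attain the maximum. We also subtract $f(w_1)$ from all losses. Hence we may assume
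$$|R_i(w)|\le5\qquad\text{for all }i\text{ and }w.\tag{3}$$

## 4 Algorithm for Empirical GDRO

RECAP (**Re**sets with **C**oarse **A**nd **P**recise weights) combines three techniques.

**Resets.** When mirror descent moves more than $r$ from its snapshot, both points are replaced by their midpoint. This happens only $\tilde{\mathcal O}(1/r^2)$ times.

**Two sets of group weights.** Coarse weights use noisy loss values to keep every risk within a wide margin of a learned level. Precise weights remove the remaining error and change only $S$ times.

**Self-correcting affine models.** The precise weights need accurate predictions of the risks, which we obtain from affine minorants. The primal player is penalized for the error of these minorants. At any fixed comparator the penalties telescope, so they can be made large enough to pay for the prediction errors that the minorants cause.

### 4.1 Our Algorithm

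There are $S$ rounds. Each round has $b$ blocks of $m$ steps. Set $T_0=bm$, $T=ST_0$, $\Lambda=\ln(3T)$ and
$$\delta=\frac1{\sqrt T}+\frac1S\sqrt{\frac{m(\kappa+\Lambda)\Lambda}{T}},\qquad r=\frac1{\sqrt S},\qquad\omega=22S\delta,\qquad\eta=\frac1{T\delta}.\tag{4}$$

**Primal update.** We keep an iterate $w_t$ and a snapshot $c_t$, starting from $c_1=w_1$. Given a vector $g_t$, compute
$$w'=\arg\min_{w\in\mathcal W}\{\eta\langle g_t,w\rangle+B(w,w_t)\}.\tag{5}$$
If $\|w'-c_t\|\le r$, set $w_{t+1}=w'$ and $c_{t+1}=c_t$. Otherwise *reset*:
$$w_{t+1}=c_{t+1}=\arg\min_{w\in\mathcal W}\{B(w,w')+B(w,c_t)\},\tag{6}$$
and evaluate every $R_i(c_{t+1})$ exactly. Thus $\|w_t-c_t\|\le r$ at all times.

**Precise weights.** We keep a level $\nu_t\in[-5,5]$, and round $s$ uses a distribution $q^s$ over groups. Define
$$\varphi(y)=\omega(e^{y/\omega}-1)\quad\text{for }y\le\omega,$$
and continue $\varphi$ linearly with slope $e$ for $y>\omega$.

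Step $t$ *visits* a group $i_t\sim q^s$. It forms a prediction $P_t$ of $R_{i_t}(w_t)$, described below, and sets $a_t=\varphi'(P_t-\nu_t)\in(0,3)$.

At the end of the round, let $\bar w^s$ and $\bar\nu^s$ be the averages of $w_t$ and $\nu_t$ over the round. Evaluate all risks at $\bar w^s$ and set
$$q_i^{s+1}\propto q_i^s\exp\big(\min\{R_i(\bar w^s)-\bar\nu^s,\ \omega\}/\omega\big).\tag{7}$$

**Models.** Write $\lambda_{i,x}(w)=R_i(x)+\langle\nabla R_i(x),w-x\rangle$ for the tangent of $R_i$ at $x$. Each group keeps a *ledger*, an initially empty list of weighted points. Its *mass* is the total weight, and its *model* is the weighted mean of the tangents at its points.

The model is never computed. A *model sample* draws a ledger point $x$ in proportion to its weight and returns $g_{ij}(x)$ for a fresh uniform $j$. It is unbiased for the gradient of the model.

The visits to group $i$ proceed as follows.

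- *Warm-up.* Until the ledger's mass first reaches $15$, set $\rho_t=0$ and $h_t=0$.
- *Generations.* Later visits are divided into generations. At the first visit of a generation, freeze the ledger and open a new empty one. Let $\mu$ and $h$ be the mass and model of the frozen ledger, and let $K=\lfloor\mu/15\rfloor$. Compute the mean $\hat g$ of $K$ model samples of $h$. The generation lasts $K$ visits, each with $\rho_t=\mu/K\in[15,30]$ and $h_t=h$.
- Every visit ends by appending $w_t$ to the open ledger with weight $a_t+\rho_t$.

**Predictions.** During warm-up, $P_t=R_i(c_t)+r$.

Resets divide the visits of a generation into *segments*. On visit number $v\in\{1,2,4,\dots\}$ of a segment, we move the group's *anchor* $z$ to the mean of the iterates at the segment's visits numbered in $(v/2,v]$.

In the first segment of a generation, $\hat R_i(z)$ is $R_i(c_t)$ plus the mean of $K$ fresh samples of $\ell_{ij}(z)-\ell_{ij}(c_t)$. In later segments, we evaluate $\hat R_i(z)=R_i(z)$ exactly. With the current anchor, the prediction is
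$$P_t=\hat R_i(z)+\langle\hat g,w_t-z\rangle+\sigma_t,\qquad\sigma_t=10r\sqrt{(\kappa+\Lambda)/K}.\tag{8}$$

**Coarse weights.** Let $\pi_t(i)=i$ if $R_i(c_t)\ge f(c_t)-2r$. Otherwise let $\pi_t(i)$ be a group of largest risk at $c_t$. For a uniform sample $j$ of the group $i'=\pi_t(i)$, define
$$\hat Y_{t,i}=R_{i'}(c_t)-f(c_t)+\ell_{i'j}(w_t)-\ell_{i'j}(c_t)\in[-3r,r].\tag{9}$$
A distribution $p$ is uniform at the start of each round. After each block, draw a uniform step $\tau$ of that block, draw a fresh $\hat Y_{\tau,i}$ for every $i$, and update
$$p_i\ \propto\ p_i\exp\big(\sqrt{\Lambda/b}\;\hat Y_{\tau,i}/r\big).\tag{10}$$
A scalar $\theta_t\in[0,1]$ controls how strongly these weights act.

**Algorithm 1 (RECAP).** Start with $q^1$ uniform and $\nu_1=0$. For $s=1,\dots,S$:

1. Make $p$ uniform and set $\theta=0$.
2. At each step $t$ of the round:
   - Visit $i_t\sim q^s$, obtaining $a_t$ and $\rho_t$.
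   - Draw $i\sim p$ and set $i'_t=\pi_t(i)$. Draw $\hat Y_{t,i}$ and set $\hat y_t=\hat Y_{t,i}+f(c_t)-\nu_t$.
   - With fresh uniform $j,j'$ and a fresh model sample $\tilde g_t$ of $h_t$ (zero during warm-up), set
   $$g_t=(a_t+\rho_t)g_{i_tj}(w_t)-\rho_t\tilde g_t+\theta_tg_{i'_tj'}(w_t).$$
   - Update $w_t$ and $c_t$ by (5) and (6).
   - Project $\nu_t-\delta(1-a_t-\theta_t)$ onto $[-5,5]$ to get $\nu_{t+1}$.
   - Project $\theta_t+\delta\hat y_t$ onto $[0,1]$ to get $\theta_{t+1}$.
   - If a block ends, apply (10).
3. Apply (7).

Return $\bar w=\frac1T\sum_tw_t$ and the distribution $\bar q_i\propto\sum_{t:i_t=i}a_t+\sum_{t:i'_t=i}\theta_t$.

### 4.2 Theoretical Guarantee

The proofs are in Appendix A.

**Theorem 4.1.** Under Assumptions 3.1–3.3, for any integers $S,b\ge1$, Algorithm 1 satisfies
$$\mathbb E[\operatorname{gap}(\bar w,\bar q)]=\mathcal O(GD\Lambda\delta)=\tilde{\mathcal O}\left(\frac{GD}{\sqrt T}+\frac{GD}{S}\sqrt{\frac{\kappa m}{T}}\right).$$
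It evaluates each $R_i$ exactly $\mathcal O(S\Lambda^2)$ times in expectation. Its other computations have expected cost $\mathcal O(T\Lambda^2)$.

**Corollary 4.2.** Let $Q=GD/\varepsilon\ge1$. With $S=\lceil(\kappa Q^2/\bar n)^{1/3}\rceil$, Algorithm 1 reaches expected duality gap $\varepsilon$ with expected computation complexity
$$\tilde{\mathcal O}\big(m\bar n+\kappa^{1/3}m(\bar nQ)^{2/3}+Q^2\big).$$

**Remark 4.3.** RECAP never computes a full gradient, because its passes use only loss values. It stores up to $\mathcal O(T)$ iterates, so it needs more memory than ALEG. Markov's inequality converts Corollary 4.2 into a guarantee with a fixed budget and success probability $2/3$.

## 5 Lower Bound for Empirical GDRO

We consider arbitrary randomized algorithms that query points of $\mathcal W$, and we charge only for queries. On every instance, the algorithm must output $w$ with $f(w)-\min f\le\varepsilon$ with probability at least $2/3$. The proof is in Appendix B.

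**Theorem 5.1.** Let $m\ge2$, let every group have $n\ge1$ samples, and let $Q=GD/\varepsilon$ exceed an absolute constant. There is a setup satisfying Assumptions 3.1 and 3.3, with $\kappa=\mathcal O(\ln^2N)$, in which every algorithm needs
$$\tilde\Omega\big(mn+m(nQ)^{2/3}+Q^2\big)$$
queries on instances satisfying Assumption 3.2. Among Euclidean setups, $\tilde\Omega(mn+mn^{3/4}Q^{1/2}+Q^2)$ queries are needed.

**Remark 5.2.** The first bound matches Corollary 4.2. Its middle term is attained on a product of simplices with the entropy. We do not close the gap for Euclidean setups alone. The hard losses are nonconvex and nonsmooth, so the theorem does not exclude faster methods for convex or smooth losses.

## 6 Conclusion

For Lipschitz losses with convex group risks, the worst-case complexity of empirical GDRO over regular Bregman setups is $\tilde\Theta(m\bar n+m(\bar n/\varepsilon)^{2/3}+\varepsilon^{-2})$. The upper bound counts all computation and controls the duality gap, while the lower bound counts only queries and asks only for a primal solution. The exact Euclidean complexity, and the memory needed to attain the optimal rate, remain open.

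## A Analysis for Empirical GDRO

### A.1 Preparations

The choices in (4) give
$$\frac1\delta\le T\delta,\qquad r\sqrt{\frac\Lambda b}\le S\delta,\qquad\frac{m(\kappa+\Lambda)\Lambda r^2}{\omega}\le T\delta.\tag{11}$$
Define the affine function
$$H_t=(a_t+\rho_t)\lambda_{i_t,w_t}-\rho_th_t+\theta_t\lambda_{i'_t,w_t}.$$
Conditioned on everything before its fresh draws, $g_t$ has mean $\nabla H_t$. Also $\|g_t\|_*\le64$.

Let $d_t=R_{i_t}(w_t)-h_t(w_t)\ge0$ be the model error, with $d_t=0$ during warm-up. Then
$$H_t(w_t)=a_tR_{i_t}(w_t)+\rho_td_t+\theta_tR_{i'_t}(w_t).\tag{12}$$

**Lemma A.1** (Resets). If $J$ is the number of resets, then
$$\mathbb E\Big[\max_{u\in\mathcal W}\sum_t\big(H_t(w_t)-H_t(u)\big)\Big]+\frac{T\delta}{4S}\,\mathbb E[J]\le\mathcal O(T\delta).$$

*Proof.* For every $u$, step (5) satisfies
$$\eta\langle g_t,w_t-u\rangle\le B(u,w_t)-B(u,w')+\tfrac12\eta^2\|g_t\|_*^2.$$
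If $z$ is the minimizer in (6), its optimality condition gives
$$B(u,w')+B(u,c_t)\ge2B(u,z)+B(z,w')+B(z,c_t)\ge2B(u,z)+r^2/4.$$
The last inequality uses strong convexity and $\|w'-c_t\|>r$. The potential $B(u,w_t)+B(u,c_t)$ starts at most $2$. Telescoping it gives
$$\sum_t\langle g_t,w_t-u\rangle+\frac{Jr^2}{4\eta}\le\frac2\eta+\mathcal O(\eta T).$$

To replace $g_t$ by $\nabla H_t$, we use the ghost iterates of Nemirovski et al. (2009). Let $v_t$ be ordinary mirror descent from $w_1$, with step $\eta$, on the martingale differences $\xi_t=\nabla H_t-g_t$. Then $\mathbb E\langle\xi_t,w_t-v_t\rangle=0$, and $\sum_t\langle\xi_t,v_t-u\rangle\le1/\eta+\mathcal O(\eta T)$ for every $u$. Finally, $1/\eta=T\delta$ and $\eta T=1/\delta\le T\delta$. ∎

**Lemma A.2** (Ledgers). Fix a group $i$, and let all sums run over its visits.

1. $\sum_t\big((a_t+\rho_t)\lambda_{i,w_t}-\rho_th_t\big)\le\big(\sum_ta_t\big)R_i$ on $\mathcal W$.
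2. Outside warm-up, $\sum_ta_t/K_t\le36\Lambda$, where $K_t$ is the length of the current generation.
3. The lengths $K$ of all started generations sum to at most twice the number of visits.

*Proof.* A completed generation subtracts $K\rho_th=\mu h$. This is exactly the weighted sum of tangents in its frozen ledger. An unfinished generation subtracts a fraction of that sum. Hence the left side of item 1 is a nonnegative combination of tangents of $R_i$, with total weight $\sum_ta_t$. Every tangent is at most $R_i$, which proves item 1.

By the same accounting, the mass $\mu$ at the start of a generation is the sum of the group's earlier $a_t$. Let $A_t$ be this running sum, including visit $t$. During the generation, $K\ge\mu/30$ and $A_t\le\mu+3K\le6\mu/5$. Therefore
$$\frac{a_t}{K}\le\frac{36a_t}{A_t}\le36\ln\frac{A_t}{A_t-a_t}.$$
Outside warm-up the running sum lies in $[15,3T]$, so item 2 follows by telescoping.

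Every completed generation contains $K$ visits. The last generation has $K\le\mu/15$, which is less than the number of earlier visits. This proves item 3. ∎

### A.2 Variance-Reduced Routine

Write $y_{t,i}=R_i(w_t)-\nu_t\in[-10,10]$. Let $I_s$ be the set of steps in round $s$, and define
$$X_s=\Big[\max_i\sum_{t\in I_s}y_{t,i}-T_0\omega\Big]_+.$$

**Lemma A.3** (Rounds).
$$T\,\mathbb E[f(\bar w)]\le\mathbb E\Big[\sum_t\nu_t+\sum_t\varphi(y_{t,i_t})+\sum_sX_s\Big]+22T\delta\ln m.$$

*Proof.* Put $\bar y_i^s=R_i(\bar w^s)-\bar\nu^s$. We have $\exp(\min\{y,\omega\}/\omega)\le1+\varphi(y)/\omega$. Thus (7) implies, for every $i$,
$$\frac1m\exp\Big(\sum_s\frac{\min\{\bar y_i^s,\omega\}}\omega\Big)\le\prod_s\Big(1+\frac1\omega\sum_kq_k^s\varphi(\bar y_k^s)\Big).$$
Taking logarithms gives
$$\sum_s\bar y_i^s\le\omega\ln m+\sum_s\sum_kq_k^s\varphi(\bar y_k^s)+\sum_s[\bar y_i^s-\omega]_+.$$
Multiply by $T_0$. The risks are convex, and $\varphi$ is convex and increasing, so
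$$T_0\varphi(\bar y_k^s)\le\sum_{t\in I_s}\varphi(y_{t,k}),\qquad T_0[\bar y_i^s-\omega]_+\le X_s,\qquad TR_i(\bar w)\le T_0\sum_sR_i(\bar w^s).$$
Now maximize over $i$ and take expectations. Since $i_t\sim q^s$ is drawn after $(w_t,\nu_t)$ is determined, the weighted sums become $\varphi(y_{t,i_t})$. ∎

**Lemma A.4** (Precise weights).
$$\mathbb E\sum_t\varphi(y_{t,i_t})\le\mathbb E\sum_t\big(a_ty_{t,i_t}+\rho_td_t\big)+\mathcal O(T\delta).$$

*Proof.* We first bound the estimation errors. When a generation starts, Assumption 3.3 gives $\mathbb E\|\hat g-\nabla h\|_*\le2\sqrt{\kappa/K}$, conditioned on the past. McDiarmid's and Hoeffding's inequalities then give
$$\|\hat g-\nabla h\|_*\le\frac{2\sqrt\kappa+3\sqrt\Lambda}{\sqrt K},\qquad|\hat R_i(z)-R_i(z)|\le3r\sqrt{\Lambda/K},$$
each with conditional failure probability at most $2e^{-4.5\Lambda}$. There are at most $T$ estimates of each kind. So all these bounds hold with probability at least $1-T^{-3}$.

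Since $|\varphi(y_{t,i_t})-a_ty_{t,i_t}|\le60$ and $d_t\ge0$, the failure event contributes only $\mathcal O(1)$. Assume from now on that it does not occur.

The points $z$ and $w_t$ are within $r$ of the same snapshot. The two estimation errors in (8) therefore total at most $r(4\sqrt\kappa+9\sqrt\Lambda)/\sqrt K\le\sigma_t$. Put $d'_t=R_i(z)-h(z)\ge0$, where $i=i_t$. Because $h$ is affine,
$$R_i(z)+\langle\nabla h,w_t-z\rangle=R_i(w_t)-d_t+d'_t.$$
It follows that
$$-d_t\le P_t-R_i(w_t)\le d'_t+2\sigma_t.\tag{13}$$
During warm-up, (13) holds with $d_t=d'_t=0$ and $\sigma_t=r$.

Next we bound the cost of a wrong prediction. Let $y=y_{t,i_t}$ and $x=P_t-\nu_t$, so that $a_t=\varphi'(x)$. Convexity gives $\varphi(x)-a_tx\le\varphi(0)=0$. Hence
$$\varphi(y)-a_ty\le\varphi(y)-\varphi(x)-a_t(y-x)=:E.$$

- If $y\ge x$, then $E\le3(y-x)\le3d_t$.
- If $y<x$, put $u=x-y$. For $v\ge0$ we have $\varphi'(x-v)\ge a_te^{-v/\omega}$. Integrating gives $E\le a_t\min\{u,u^2/(2\omega)\}$. By (13), either $u\le2d'_t$ or $u\le4\sigma_t$.

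In all cases,
$$\varphi(y)-a_ty\le3d_t+6d'_t+8a_t\sigma_t^2/\omega.\tag{14}$$

It remains to sum (14). The anchor created at visit $v$ of a segment is used at most $v$ times, and it averages at least $v/2$ iterates. Different anchors average disjoint sets of visits. Within a segment, $R_i-h$ is a fixed nonnegative convex function. Jensen's inequality therefore gives $\sum_td'_t\le2\sum_td_t$.

So the first two terms of (14) sum to at most $15\sum_td_t\le\sum_t\rho_td_t$.

For the last term, the warm-up values $a_t$ of a group sum to at most $18$. Together with Lemma A.2(2), this gives $\sum_ta_t\sigma_t^2=\mathcal O(m(\kappa+\Lambda)\Lambda r^2)$. Now apply (11). ∎

**Lemma A.5** (Coarse weights).
$$\mathbb E\sum_sX_s\le\mathbb E\sum_t\theta_ty_{t,i'_t}+\mathcal O(T\delta).$$

*Proof.* Let $Y_{t,i}=R_{\pi_t(i)}(w_t)-f(c_t)$ be the mean of (9). Lipschitz continuity gives $R_{\pi_t(i)}(w_t)\ge R_i(w_t)$.

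Fix a round. For its block $l$, let $p^l$ be the distribution in use and $Z^l$ the vector drawn for (10). Conditioned on the trajectory through the end of the block, $mZ^l$ has mean $\sum_{t\in\text{block }l}Y_t$. All entries of $Z^l$ lie in an interval of length $4r$. The standard regret bound for exponential weights gives
$$\max_i\sum_lZ_i^l-\sum_l\langle p^l,Z^l\rangle\le3r\sqrt{b\Lambda}.$$
By the Azuma–Hoeffding inequality, each of the quantities
$$\sum_tY_{t,i}-m\sum_lZ_i^l,\qquad m\sum_l\langle p^l,Z^l\rangle-\sum_t\langle p_t,Y_t\rangle,\qquad\sum_t\big(\langle p_t,Y_t\rangle+f(c_t)-\nu_t-\hat y_t\big)$$
exceeds $6mr\sqrt{b\Lambda}$ with probability at most $e^{-4.5\Lambda}$. Here $t$ ranges over the round and $p_t$ is the distribution at step $t$.

Add these bounds and use (11). With probability at least $1-T^{-3}$, every round satisfies
$$\max_i\sum_{t\in I_s}y_{t,i}\le\sum_{t\in I_s}\hat y_t+21T_0S\delta.$$
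Since $\omega=22S\delta$ and $T_0S\delta=T\delta\ge1/\delta$, this implies $X_s\le\big[\sum_{t\in I_s}\hat y_t-\frac1{2\delta}\big]_+$.

The scalar $\theta_t$ performs projected gradient ascent from $0$, and $|\hat y_t|\le11$. Hence, for every $\theta\in[0,1]$,
$$\sum_{t\in I_s}(\theta-\theta_t)\hat y_t\le\frac{\theta^2}{2\delta}+61T_0\delta.$$
The choices $\theta=0$ and $\theta=1$ give
$$\Big[\sum_{t\in I_s}\hat y_t-\frac1{2\delta}\Big]_+\le\sum_{t\in I_s}\theta_t\hat y_t+61T_0\delta.$$
Sum over rounds and use $\mathbb E[\theta_t\hat y_t]=\mathbb E[\theta_ty_{t,i'_t}]$. The failure event contributes $\mathcal O(1)$, because $\sum_sX_s\le10T$. ∎

### A.3 Convergence and Complexity

*Proof of Theorem 4.1.* Lemmas A.3–A.5 and (12) give
$$T\,\mathbb E[f(\bar w)]\le\mathbb E\sum_t\big(H_t(w_t)+(1-a_t-\theta_t)\nu_t\big)+\mathcal O(T\delta\Lambda).\tag{15}$$
Let $u$ minimize $F(\cdot,\bar q)$, and let $\nu=F(u,\bar q)$. By (3), $\nu\in[-5,5]$. The level performs projected gradient descent, so on every run
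$$\sum_t(1-a_t-\theta_t)(\nu_t-\nu)\le\mathcal O(1/\delta+T\delta)=\mathcal O(T\delta).$$
Lemma A.2(1) and the definition of $\bar q$ give $\sum_tH_t(u)\le\nu\sum_t(a_t+\theta_t)$. Equivalently,
$$\sum_t\big(H_t(u)+(1-a_t-\theta_t)\nu\big)\le T\nu.$$
Combining these two bounds with (15) and Lemma A.1 yields
$$\mathbb E[\operatorname{gap}(\bar w,\bar q)]+\frac{\delta}{4S}\,\mathbb E[J]\le\mathcal O(\delta\Lambda).$$
Both terms on the left are nonnegative. This proves the accuracy bound and also gives $\mathbb E[J]=\mathcal O(S\Lambda)$.

Each risk is evaluated exactly at $J+1$ snapshots and $S$ round averages. A reset starts at most one further segment per group, and a segment has $\mathcal O(\Lambda)$ anchors. The expected number of exact evaluations per group is therefore $\mathcal O(S\Lambda^2)$.

A generation spends $\mathcal O(K\Lambda)$ samples on $\hat g$ and on the anchors of its first segment. By Lemma A.2(3), these total $\mathcal O(T\Lambda)$. Each step uses $\mathcal O(1)$ further samples and vector operations, and (10) costs $\mathcal O(m)$ once every $m$ steps. Drawing from a weighted list takes $\mathcal O(\Lambda)$ scalar operations. ∎

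*Proof of Corollary 4.2.* Choose the smallest $b$ for which the bound in Theorem 4.1 is at most $\varepsilon$. Then $T=\tilde{\mathcal O}(mS+Q^2+\kappa mQ^2/S^2)$, and the total cost is $\tilde{\mathcal O}(NS+T)$. Substituting $S$ gives
$$\tilde{\mathcal O}\big(N+(\kappa m)^{1/3}(NQ)^{2/3}+Q^2\big).$$
This expression increases with $m$ and $N$, so the deletion of groups in Section 3.3 does no harm. ∎

## B Analysis for the Lower Bound

The notation in this appendix is independent of that in Appendix A.

### B.1 Construction

Let $L=10\lceil\log_2N\rceil$, and let $P\ge1$ be an integer with $H:=PL\le m/2$. Put
$$\theta=\frac1{2H},\qquad\beta=\frac1{10\sqrt{nL}},\qquad d=(2m)^L.$$

**Domain.** The domain is a product of $H$ copies of $\{x\in\mathbb R_+^d:\|x\|_1\le1\}$, called *levels*. We use the norm $(\sum_l\|w^{(l)}\|_1^2)^{1/2}$ and the function $\psi(w)=\sum_aw_a\ln w_a$. Then $D^2\le H\ln d$ and $\kappa=\mathcal O(\ln d)=\mathcal O(\ln^2N)$.

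Split the levels into $P$ consecutive *stages* of $L$ levels. In the $l$-th level of each stage, assign a distinct coordinate to every pair (key, word) in $[2^L]\times[m]^l$.

**Trees.** Draw independent uniform keys $k_1,\dots,k_P$. Draw a uniform sequence of $H$ distinct groups and cut it into $P$ *secret words* of length $L$.

Stage $p$ carries an $m$-ary tree whose non-root nodes are its coordinates with key $k_p$. Its *exit* is the leaf labelled by its secret word. This exit is the root of the next tree. The first root is a dummy coordinate fixed at $1$.

For an inner node $a$, write $ai$ for its $i$-th child. Call the edge $(a,i)$ *true* if it lies on the path from the root to the exit. The $H$ true edges form one path and have distinct labels $i$.

**Losses.** Define $\lambda_{a,i}(w)=[w_a-w_{ai}-\theta]_+$. Set $R_i=\beta\lambda_{a,i}$ if some edge $(a,i)$ is true, and $R_i=0$ otherwise.

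For each edge, independently, let $(\zeta_{a,i,j})_{j\in[n]}$ be a standard Gaussian vector minus the mean of its entries. Let $V_p$ be the set of inner nodes of tree $p$, including its root. Set
$$A_p(w)=\sum_{a\in V_p}[w_a-\theta/2]_+,\qquad\gamma_p(w)=\Big[1-\frac{2\max_{p'>p}A_{p'}(w)}{A_p(w)}\Big]_+,$$
$$\ell_{ij}(w)=R_i(w)+\sum_{p=1}^P\gamma_p(w)\sum_{a\in V_p}\zeta_{a,i,j}\lambda_{a,i}(w).\tag{16}$$
An empty maximum is $0$, and the $p$-th term is $0$ where $A_p=0$. Since $\sum_j\zeta_{a,i,j}=0$, the losses of group $i$ average to the convex function $R_i$.

**Oracle.** The losses are continuous, and they are smooth on each cell of a finite hyperplane arrangement. Fix an interior point $w^\circ$ of $\mathcal W$. The oracle returns the limit of the gradient along the curve
$$(1-\tau)w+\tau w^\circ+\tau^2e_1+\tau^3e_2+\cdots,\qquad\tau\downarrow0.$$
For small $\tau$, this curve lies in one open cell. The answer is the gradient wherever the loss is smooth, and it depends only on the loss near $w$. Its average over $j$ is a subgradient of $R_i$.

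We say that $w$ *touches* a coordinate $a$ if $w_a\ge\theta/2$. A point touches at most $4H$ coordinates per level.

**Lemma B.1.** We have $\min f=0$, and $f(w)\ge\beta/(4H)$ unless $w$ touches the last exit. With probability at least $0.99$, Assumption 3.2 holds with $G=\mathcal O(\ln^{5/2}N)$. On the same event, it holds for the Euclidean norm with $G=\mathcal O(\sqrt H\ln^{5/2}N)$.

*Proof.* All risks are nonnegative, and they vanish at the indicator vector of the true path. If the last exit is untouched, the coordinates of $w$ fall by at least $3/4$ along this path. Some true edge then has $w_a-w_{ai}\ge3/(4H)$, which gives $f(w)\ge\beta/(4H)$.

There are at most $Pm^LN$ Gaussian entries. With probability at least $0.99$, all are bounded in absolute value by some $\sigma=\mathcal O(\ln N)$.

Fix $(i,j)$ and let $\xi_p$ be the inner sum in (16). Then $|\xi_p|\le\sigma A_p$. Each coordinate occurs in at most two of its terms, so $\|\nabla\xi_p\|_*\le2\sigma\sqrt{L+1}$. Also $\|\nabla A_p\|_*\le\sqrt L$. Where $\gamma_p>0$, we have $\|\nabla\gamma_p\|_*\le3\sqrt L/A_p$. Together these give
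$$\|\nabla(\gamma_p\xi_p)\|_*\le5\sigma\sqrt{L+1}.$$

Inside a cell, this gradient vanishes unless $\gamma_p>0$ and $A_p>\theta/2$. If two stages $p<p'$ both meet these conditions, then $A_p>2A_{p'}$. Since $A_p\le L$, only $\mathcal O(\ln N)$ stages contribute at any point. Finally, $\|\nabla R_i\|_*\le2\beta$. This proves the first bound on $G$.

The gradient of $\ell_{ij}$ is supported on touched nodes and their $i$-th children. It therefore has at most $8H$ nonzero entries per level, and its Euclidean norm is at most $\sqrt{8H}$ times its dual norm. ∎

### B.2 Progress of Randomized Algorithms

**Lemma B.2.** Let $U=N/(100L)$. An algorithm with at most $UP/2$ queries outputs a point touching the last exit with probability at most $0.21$.

*Proof.* Fix the algorithm's random bits and treat its output as one final query.

*The simulation.* We answer queries in phases $1,\dots,P$. In phase $p$, a query that touches exit $p$ ends the phase and is passed to the next one. Every other query is answered using (16) with all stages after $p$ removed.

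In this truncated instance, stage $p$ contributes
$$\sum_{a\in V_p}\big(\zeta_{a,i,j}+\beta\mathbf 1\{(a,i)\text{ is true}\}\big)\lambda_{a,i}(w).\tag{17}$$
The other terms depend on stage $p$ only through its key. We may give the algorithm all coefficients in (17) for the queried pair $(i,j)$.

*The simulation is accurate.* Queries issued before phase $p$ begins are independent of $k_p$. There are at most $2NP$ queries, and each touches at most $4H^2$ coordinates. So the probability that, for some $p$, such a query touches a stage-$p$ coordinate with key $k_p$ is at most $8NPH^2/2^L\le0.01$.

Outside this event, a query answered in phase $p$ touches no inner node of a later tree. The true and truncated losses then agree near the query. Moreover, the output can touch the last exit only if all phases end.

*Each phase is usually long.* Call a phase *short* if it ends after answering at most $U$ queries. Condition on the keys and on all earlier stages. We show that phase $p$ is short with probability at most $0.1$.

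Say that a group is *opened* when more than $\lfloor n/2\rfloor$ of its distinct samples have been queried in this phase. Let $E$ be the event that either of the following occurs:

- one of the phase's first $\lfloor U\rfloor+1$ queries touches the exit;
- one of its first $\lfloor U\rfloor$ queries opens a group in the secret word.

A short phase implies $E$.

First replace $\beta$ by $0$ in (17). Until the phase ends, the answers are then independent of the secret word. At most $2U/n$ groups are opened, and each letter of the word is uniform on at least $m/2$ groups. In this experiment,
$$\Pr(E)\le L\cdot\frac{2U/n}{m/2}+\frac{4H(U+1)}{(m/2)^L}\le0.05.$$

Now restore $\beta$ and condition on the word. The columns $j$ of each group's stage-$p$ coefficients are exchangeable, so we may serve them in a fixed order. Deciding whether $E$ occurs then requires only the first $k=\lfloor n/2\rfloor$ coefficients of each true edge.

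These coefficients are Gaussian with covariance $I-\mathbf 1\mathbf 1^\top/n$. Shifting their mean by $\beta\mathbf 1$ has Kullback–Leibler divergence
$$\frac{\beta^2k}{2(1-k/n)}\le\frac{\beta^2n}2.$$
The total over the $L$ true edges is at most $1/200$. By Pinsker's inequality, $\Pr(E)$ changes by at most $0.05$. This proves the bound of $0.1$.

*Conclusion.* Ending all phases within $UP/2$ answered queries requires at least $P/2$ short phases. By Markov's inequality, this has probability at most $0.2$. Adding the simulation error proves the lemma. ∎

### B.3 Complexity

*Proof of Theorem 5.1.* It suffices to prove each of the three terms separately.

*The term $Q^2$.* Make all losses equal to one convex function. Woodworth and Srebro (2017) show that, in sufficiently high dimension, a randomized first-order method needs $\Omega(G^2D^2/\varepsilon^2)$ queries to minimize a $G$-Lipschitz convex function over a Euclidean ball of radius $D$.

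*The term $N$.* On $[-1,1]$, let $\ell_{ij}(w)=w$ for $i\le m/2$ and $\ell_{ij}(w)=-w$ otherwise. Choose one of these two families uniformly, and add $10n$ to a uniform loss in it. For $\varepsilon<1$, the sign of an $\varepsilon$-optimal point identifies the family. Each family has at least $N/3$ losses. An algorithm with $k$ queries therefore succeeds with probability at most $1/2+3k/N$, which forces $k\ge N/18$.

*The middle term.* Put $K=(Q^2/n)^{1/3}$, so that $m(nQ)^{2/3}=NK$. If $K$ is at most polylogarithmic in $N$, the term $N$ suffices. If $K\ge m/2$, then $NK\le2nK^3=2Q^2$, and the term $Q^2$ suffices.

Otherwise, use the construction with $\varepsilon=\beta/(5H)$. Lemma B.1 gives
$$GD/\varepsilon=\mathcal O\big(\sqrt n\,H^{3/2}\ln^4N\big).$$
We can therefore choose a multiple $H$ of $L$ such that $H=\tilde\Omega(K)$, $H\le K<m/2$ and $GD/\varepsilon\le Q$. Decreasing $\varepsilon$ to obtain equality only makes the problem harder.

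The random instance is valid with probability at least $0.99$, so a correct algorithm succeeds on it with probability at least $0.66$. By Lemmas B.1 and B.2, the algorithm needs more than
$$UP/2=NH/(200L^2)=\tilde\Omega(NK)$$
queries.

*Euclidean setups.* The first two instances are already Euclidean. For the third, take $\psi=\frac12\|\cdot\|_2^2$, so that $D^2\le H/2$. Lemma B.1 now gives $GD/\varepsilon=\tilde{\mathcal O}(\sqrt nH^2)$. Repeating the argument with $K=(Q^2/n)^{1/4}$ gives $\tilde\Omega(NK)=\tilde\Omega(mn^{3/4}Q^{1/2})$. ∎
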